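# When Do Necessary Conditions for εe-Pareto Solutions Exclude a Point? A Linear Criterion and Sharp Exponents for Lipschitz Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate multiplier rules for ordering cones with empty interior assert that a residual is small for some multiplier of norm one. We ask how large this residual can be at an arbitrary feasible point of a Lipschitz problem. For the limiting rule, with a weakly compactly generated Asplund decision space $X$, a reflexive image space $Z$ and any ordering set, the answer is the same as for linear unconstrained problems. For a closed convex cone $\Theta\ne Z$, the rule therefore holds at every feasible point unless $TX+\Theta=Z$ for some bounded operator $T$. The same criterion governs the Fréchet rule when $X=L_q$, $1<q<\infty$, and $Z$ is separable and reflexive. For $X=L_q$ and naturally ordered $Z=\ell_p$ or $L_p$, $1\le p<\infty$, these two rules can exclude a point if and only if $p=q$ or $2\le p\le\max\{q,2\}$. The stronger rule that keeps objective and constraint together can do so if and only if $1<p\le\max\{q,2\}$. For $m$ objectives on $L_q$, measured in the $\ell_p$ norm with $1<p<\infty$, we find the exact order in $m$ of the largest residual of each rule.

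**Keywords** vector optimization · nonsolid ordering cones · coderivatives · necessary suboptimality conditions · linear openness · uniform convexity

**Mathematics Subject Classification** 90C29 · 49J52 · 49J53 · 46B80

## 1 Introduction

Let $f:X\to Z$ be a Lipschitz mapping between Banach spaces and let $\Omega\subset X$ be closed. A closed set $\Theta\subset Z$ containing the origin defines the relation $z_1\le_\Theta z_2\iff z_2-z_1\in\Theta$. We consider the problem

$$\Theta\text{-minimize } f(x)\quad\text{subject to}\quad x\in\Omega. \tag{1.1}$$

A point $\bar x\in\Omega$ is a Pareto solution if $f(\Omega)\cap(f(\bar x)-\Theta)=\{f(\bar x)\}$. Given $\varepsilon>0$ and a unit vector $e\in\Theta$, it is an $\varepsilon e$-Pareto solution if $f(\Omega)\cap(f(\bar x)-\varepsilon e-\Theta)=\emptyset$.

The natural cones of $\ell_p$ and $L_p$, $1\le p<\infty$, have no interior points, and in these spaces a Pareto solution may have no nonzero multiplier. This led to the approximate rules of Zheng and Ng [22], Bao and Mordukhovich [4], Durea, Dutta and Tammer [9], and Bao and Pattanaik [5]. The last paper also admits nonconvex ordering sets. The conditions appearing there provide points $y,y_1,y_2$ within a distance $\lambda$ of $\bar x$ and a multiplier $z^*$ with $\|z^*\|=1$ such that

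$$0\in D_N^*f(y)(z^*)+N(y;\Omega)+\eta B^*, \tag{L}$$

$$0\in \widehat D^*f(y_1)(z^*)+\widehat N(y_2;\Omega)+\eta B^*, \tag{F}$$

$$0\in \widehat D^*f_\Omega(y)(z^*)+\eta B^*. \tag{R}$$

The limiting rule (L) is [5, Theorem 11], with $\eta=\varepsilon/(\lambda-\varepsilon)$. The Fréchet rule (F) is [5, Theorem 13], with $\eta=\varepsilon/\lambda$. The rule (R), for the restriction $f_\Omega$ of $f$ to $\Omega$, comes from the variational principle of [4] and is the strongest of the three.

The normalization $\|z^*\|=1$ is meant to keep these conditions from being trivial. Yet a necessary condition is useful only if some point violates it. Our goal is to determine when this can happen, and by what margin. We call a rule *void* if it holds near every feasible point of every Lipschitz problem, for all $\lambda,\eta>0$.

Our first result reduces the question to a linear one. Suppose that $X$ is a weakly compactly generated Asplund space and that $Z$ is reflexive. For any ordering set, the supremum of the residual in (L) over 1-Lipschitz problems equals its supremum over linear unconstrained ones (Theorem 7). The same holds for (F) if $X=L_q$, $1<q<\infty$, and $Z$ is separable and reflexive (Theorem 8).

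We then treat Lebesgue spaces. Let $X=L_q$ and $Q:=\max\{q,2\}$, and give $\ell_p^m$ its natural order. Theorems 9 and 15 show that the largest residual has exact order $m^{-\gamma}$, with $\gamma$ as follows.

| Range, $1<p<\infty$ | Rules (L) and (F) | Rule (R) |
|---|---|---|
| $p<\min\{q,2\}$ | $\frac1p-\frac1{\min\{q,2\}}$ | $0$ |
| $q<p<2$ | $\frac{(1/q-1/p)(1/p-1/2)}{1/q-1/2}$ | $0$ |
| $p=q$ or $2\le p\le Q$ | $0$ | $0$ |
| $p>Q$ | $\frac{p-Q}{p^2}$ | $\frac{p-Q}{p^2}$ |

For $Z=\ell_p$ or $L_p$, a rule is void exactly when its exponent is positive. For $p=1$ all three are void.

On a separable Hilbert decision space, for example, (L) and (F) exclude nothing unless $p=2$, whereas (R) can exclude points for $1<p\le2$. Bao and Pattanaik remark that separating $f$ from $\Omega$ costs efficiency, and for $1<p<2$ the loss is total. When (R) is void, no necessary condition for local Pareto optimality that is stable under small Lipschitz perturbations can exclude a point (Corollary 16).

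The closest earlier results concern the trivial cone $\Theta=\{0\}$. In that case, violating (R) amounts to being locally a Lipschitz quotient mapping. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [6] linearized such mappings on $L_q$, and Theorem 8 adapts their method. Mendel and Naor [17] and Lima and Randrianarivony [15] found obstructions for mappings defined on subsets.

These results do not settle the ordered problem, because an improving step need only dominate a prescribed vector and may overshoot it. The difference is visible in the last row of the table, where the corresponding linear exponent without order is $(p-Q)/(pQ)$. The general link between approximate stationarity and failure of regularity is well established; see Kruger [14].

Our results concern Lipschitz objectives and multipliers normalized in the norm of $Z^*$. They do not address other normalizations, such as $\langle z^*,e\rangle=1$.

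Section 2 defines the residuals and states the tools. Section 3 treats (L) and (F), and Section 4 treats (R).

## 2 Preliminaries

We follow the notation of [18]. All spaces are real, $L_q=L_q[0,1]$, and $p'$ is the exponent conjugate to $p$. Throughout, $1<q<\infty$ and $Q=\max\{q,2\}$. Constants implied by $\lesssim$ and $\asymp$ depend only on $p$ and $q$. The indicator function of $\Omega$ is $\delta_\Omega$. We abbreviate "weakly compactly generated" to WCG; separable spaces and reflexive spaces are WCG.

**Definition 1 (generalized differentiation).** The Fréchet subdifferential of $\varphi$ at a point $x$ where it is finite is

$$\widehat\partial\varphi(x):=\Big\{x^*\ \Big|\ \liminf_{u\to x}\frac{\varphi(u)-\varphi(x)-\langle x^*,u-x\rangle}{\|u-x\|}\ge0\Big\}.$$

Put $\widehat N(x;\Omega):=\widehat\partial\delta_\Omega(x)$. The cone $N(x;\Omega)$ consists of the weak* limits of sequences $x_k^*\in\widehat N(x_k;\Omega)$ with $x_k\to x$ in $\Omega$. The coderivatives $\widehat D^*f(x)(z^*)$ and $D_N^*f(x)(z^*)$ consist of those $x^*$ for which $(x^*,-z^*)$ belongs to the corresponding normal cone to the graph of $f$.

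For Lipschitz $f$, the definitions give

$$\widehat D^*f_\Omega(x)(z^*)=\widehat\partial\big(\langle z^*,f\rangle+\delta_\Omega\big)(x). \tag{2.1}$$

**Definition 2 (residuals).** A *multiplier set* is any nonempty subset $\Lambda$ of the unit sphere of $Z^*$. For $\bar x\in\Omega$, let $\rho_L(f,\Omega,\bar x)$ be the infimum of those $\eta>0$ with the following property: every neighborhood of $\bar x$ contains a point $y\in\Omega$ satisfying (L) for some $z^*\in\Lambda$. Define $\rho_F$ and $\rho_R$ in the same way from (F) and (R).

In [5], $\Lambda$ consists of the unit vectors in $-N(\theta;\Theta)$, where $\theta$ ranges over $\Theta$ or over its points near the origin. For a closed convex cone $\Theta\ne Z$, this is the set $\Lambda_\Theta$ of unit vectors in the dual cone $\Theta^+$. For the natural cone of a Lebesgue space we denote it by $\Lambda_+$. Every ordering set contained in the natural cone, convex or not, gives $\Lambda\supset\Lambda_+$.

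**Definition 3 (largest residuals).** Given $(X,Z,\Lambda)$, let $\kappa_L,\kappa_F,\kappa_R$ be the suprema of $\rho_L,\rho_F,\rho_R$ over all 1-Lipschitz $f:X\to Z$, all closed $\Omega\subset X$ and all $\bar x\in\Omega$. Their linear counterpart is

$$\kappa:=\sup\Big\{\inf_{z^*\in\Lambda}\|Sz^*\|\ \Big|\ S:Z^*\to X^*\text{ linear},\ \|S\|\le1\Big\}.$$

A rule is void precisely when its constant is zero. More generally, if $f$ is $\ell$-Lipschitz and $\eta>\ell\kappa_L$, then (L) holds arbitrarily near every feasible point. The same applies to (F) and (R).

We use four known results.

**Proposition 4.** *Let $X$ be Asplund.*

*(i) [18, Theorem 2.33] Let $\varphi_1$ be Lipschitz, let $\varphi_2$ be lower semicontinuous, and let $x^*\in\widehat\partial(\varphi_1+\varphi_2)(x)$. For each $\delta>0$ there are $x_1,x_2$ within $\delta$ of $x$ such that $x^*\in\widehat\partial\varphi_1(x_1)+\widehat\partial\varphi_2(x_2)+\delta B^*$.*

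*(ii) [7] Suppose that $X$ is WCG and that $D_1\supset D_2\supset\cdots$ are bounded subsets of $X^*$. Every point of $\bigcap_k\mathrm{cl}^*D_k$ is the weak\* limit of a sequence $x_k^*\in D_k$.*

*(iii) [16, 12] Let $g$ be a Lipschitz mapping from a nonempty open subset of $L_q$ to a finite-dimensional space. For each $\delta>0$ there are a point $x$ and a bounded operator $A$ such that $\|g(x+u)-g(x)-Au\|\le\delta\|u\|$ for all sufficiently small $u$.*

*(iv) [18, Theorem 4.1] Let $Z$ be Asplund, let $\Theta\neq Z$ be a closed convex cone, and let $\Lambda=\Lambda_\Theta$. If $\rho_R(f,\Omega,\bar x)>c>0$, then for all $x\in\Omega$ near $\bar x$ and all $v\in Z$ near $0$ there is $y\in\Omega$ with*

$$\|y-x\|\le\|v\|/c,\qquad f(y)\le_\Theta f(x)-v. \tag{2.2}$$

Assertion (iv) is the covering criterion applied to the closed-graph multifunction $f_\Omega+\Theta$. Indeed, a Fréchet normal $(x^*,-z^*)$ to its graph at $(x,f(x)+\theta)$ satisfies $z^*\in\Theta^+$ and $x^*\in\widehat D^*f_\Omega(x)(z^*)$.

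We also use the following facts about $L_t$, $1<t<\infty$; see [1, 11].

- It has type $\min\{t,2\}$ and cotype $\max\{t,2\}$, and it contains a complemented copy of $\ell_2$.
- It contains $L_s$ isometrically if $s=2$ or $t\le s\le2$.
- Every separable subspace of an ultrapower of $L_t$ embeds isometrically into $L_t$.

**Lemma 5.** *Let $X$ be Asplund.*

*(i) We have $\kappa_R\le1$.*

*(ii) If $Z$ is reflexive, then $\kappa\le\min\{\kappa_L,\kappa_F,\kappa_R\}$.*

*(iii) Let $P:Z\to Z_0$ be a bounded operator with $P^*\Lambda_0\subset[c,\infty)\Lambda$, where $c>0$. Then each of $\kappa,\kappa_F,\kappa_R$ for $(X,Z,\Lambda)$ is at most $\|P\|/c$ times the same constant for $(X,Z_0,\Lambda_0)$.*

**Proof.** For (i), let $f$ be 1-Lipschitz and $z^*\in\Lambda$. Then $\bar x$ minimizes $\|\cdot-\bar x\|+\langle z^*,f\rangle+\delta_\Omega$. Apply Proposition 4(i) and (2.1).

For (ii), every bounded $S:Z^*\to X^*$ is the adjoint of some $T:X\to Z$. With $f=T$ and $\Omega=X$, all three residuals equal $\inf_\Lambda\|Sz^*\|$.

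For (iii), replace $S$ by $SP^*/\|P\|$ and $f$ by $Pf/\|P\|$. Then use (2.1) and the identity $\langle w^*,Pf\rangle=\langle P^*w^*,f\rangle$. $\square$

Normalized integrals over disjoint sets, followed by truncation, give norm-one operators $L_p\to\ell_p\to\ell_p^m$ whose adjoints are positive isometries. Hence, for the natural cones and fixed $X$,

$$\kappa_R(L_p)\le\kappa_R(\ell_p)\le\kappa_R(\ell_p^m), \tag{2.3}$$

and the same inequalities hold for $\kappa$ and $\kappa_F$.

## 3 Main Results

We begin by showing that the limiting coderivative has a linear selection at every point.

**Lemma 6.** *Let $X$ be a WCG Asplund space, let $Z$ be a Banach space, and let $f:X\to Z$ be 1-Lipschitz. For every $x\in X$ there is a linear operator $S:Z^*\to X^*$ with $\|S\|\le1$ and*

$$Sz^*\in D_N^*f(x)(z^*)\quad\text{for all }z^*\in Z^*.$$

**Proof.** Consider the triples $\alpha=(E,G,\delta)$, where $E\subset X$ and $G\subset Z^*$ are finite-dimensional subspaces and $\delta>0$. Direct them by increasing $E,G$ and decreasing $\delta$. Fix an ultrafilter $\mathcal U$ containing all tails.

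Apply Rademacher's theorem to a basis of $G$. It gives a point $x_\alpha\in x+E$, within $\delta$ of $x$, at which the restrictions of all $\langle z^*,f\rangle$, $z^*\in G$, to $x+E$ are differentiable. Their derivatives define a linear contraction $A_\alpha:G\to E^*$. The formula

$$\langle Sz^*,u\rangle:=\lim_{\mathcal U}\langle A_\alpha z^*,u\rangle$$

defines a linear contraction $S:Z^*\to X^*$.

Fix $z^*$. When $z^*\in G$, any continuous extension of $A_\alpha z^*$ to $X$ is a Fréchet subgradient of $\langle z^*,f\rangle+\delta_{x+E}$ at $x_\alpha$. The normal cone to $x+E$ is $E^\perp$. Proposition 4(i) therefore gives

$$\|y_\alpha-x\|\le2\delta,\qquad y_\alpha^*\in\widehat\partial\langle z^*,f\rangle(y_\alpha),\qquad \big\|y_\alpha^*|_E-A_\alpha z^*\big\|\le\delta.$$

Thus $Sz^*$ lies in the weak* closure of each of the bounded sets

$$D_k:=\bigcup_{\|y-x\|\le1/k}\widehat\partial\langle z^*,f\rangle(y).$$

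Proposition 4(ii) and (2.1) yield $Sz^*\in D_N^*f(x)(z^*)$. $\square$

Limits of derivatives along finite-dimensional subspaces also underlie the generalized Jacobian of Páles and Zeidan [20]. We take no convex hull, since convexification would destroy lower bounds on the norm.

**Theorem 7.** *Let $X$ be a WCG Asplund space, $Z$ a Banach space and $\Lambda$ any multiplier set. Then $\kappa_L\le\kappa$, with equality if $Z$ is reflexive.*

*If $Z$ is reflexive, $\Theta\ne Z$ is a closed convex cone and $\Lambda=\Lambda_\Theta$, then (L) is nonvoid if and only if $TX+\Theta=Z$ for some bounded linear operator $T:X\to Z$.*

**Proof.** Take $S$ from Lemma 6 at $\bar x$, and use $y=\bar x$ and $0\in N(\bar x;\Omega)$ in (L). This gives $\rho_L\le\inf_\Lambda\|Sz^*\|\le\kappa$. Equality for reflexive $Z$ follows from Lemma 5(ii).

The last assertion follows from the standard equivalence

$$\inf_{z^*\in\Lambda_\Theta}\|T^*z^*\|>0\iff TX+\Theta=Z, \tag{3.1}$$

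which holds in all Banach spaces. We recall its proof. By separation, the left side says that $C:=\mathrm{cl}(TB_X+\Theta)$ is a neighborhood of zero. If $TX+\Theta=Z$, then $C$ is closed, convex and absorbing, so it is a neighborhood of zero by Baire's theorem.

Conversely, suppose that $cB_Z\subset C$. Successive approximation writes each $z\in cB_Z$ as $\sum_{n\ge0}2^{-n}(Tx_n+\theta_n)$ with $x_n\in B_X$ and $\theta_n\in\Theta$. Since $\sum2^{-n}x_n$ converges and $\Theta$ is closed, $z\in TX+\Theta$. $\square$

For a given problem, (F) may exclude more points than (L), because weak* limits can lose norm. On $L_q$, however, their largest residuals coincide.

**Theorem 8.** *Let $X=L_q$, let $Z$ be separable and reflexive, and let $\Lambda$ be any multiplier set. Then $\kappa_F=\kappa_L=\kappa$.*

**Proof.** By Lemma 5 and Theorem 7, it suffices to prove $\kappa_F\le\kappa$. Let $f$ be 1-Lipschitz and suppose that $\rho_F(f,\Omega,\bar x)>c>0$. Since $0\in\widehat N(\bar x;\Omega)$, there is an open ball $U$ around $\bar x$ such that

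$$\|x^*\|>c\quad\text{whenever }y\in U,\ z^*\in\Lambda,\ x^*\in\widehat\partial\langle z^*,f\rangle(y). \tag{3.2}$$

Let $G\subset Z^*$ be finite-dimensional and let $0<\delta<1$. Apply Proposition 4(iii) on $U$ to the 1-Lipschitz mapping $x\mapsto f(x)|_G\in G^*$. We obtain $x\in U$ and $A:X\to G^*$ with $\|A\|\le1+\delta$. Put $S_{G,\delta}:=A^*$. For $z^*\in\Lambda\cap G$,

$$S_{G,\delta}z^*\in\widehat\partial\big(\langle z^*,f\rangle+\delta\|\cdot-x\|\big)(x).$$

Proposition 4(i) and (3.2) imply $\|S_{G,\delta}z^*\|\ge c-2\delta$.

Take an ultrafilter along which $G$ increases to $Z^*$ and $\delta\to0$. The operators $S_{G,\delta}$ define a linear contraction $S$ from $Z^*$ into an ultrapower of $L_{q'}$, with $\|Sz^*\|\ge c$ on $\Lambda$. Its range is separable and so embeds isometrically into $L_{q'}=X^*$. Hence $\kappa\ge c$. $\square$

We next compute the linear constant for $m$ objectives. Put

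$$\gamma(p,q):=\begin{cases}\dfrac1p-\dfrac1{\min\{q,2\}},&1\le p<\min\{q,2\},\\[2mm]\dfrac{(1/q-1/p)(1/p-1/2)}{1/q-1/2},&q<p<2,\\[2mm]0,&p=q\ \text{ or }\ 2\le p\le Q,\\[1mm]\dfrac{p-Q}{p^2},&Q<p<\infty.\end{cases}$$

**Theorem 9.** *For $X=L_q$, $Z=\ell_p^m$, $1\le p<\infty$, and $\Lambda=\Lambda_+$,*

$$\kappa_L=\kappa_F=\kappa\asymp m^{-\gamma(p,q)}.$$

**Proof.** By Theorem 8, we need only estimate $\kappa$. If $\gamma=0$, then $\ell_{p'}^m$ embeds isometrically into $L_{q'}$, so $\kappa=1$.

In the other cases, let $S:\ell_{p'}^m\to L_{q'}$ be a contraction. Put $x_i:=Se_i$ and $c:=\inf_{\Lambda_+}\|Sz\|$. Let $\epsilon_i$ be independent random signs.

*Case $p<\min\{q,2\}$.* Put $t:=\max\{q',2\}<p'$. Cotype $t$ gives

$$c\,m^{1/t}\lesssim\mathbb E\Big\|\sum\epsilon_ix_i\Big\|\le m^{1/p'},$$

so $c\lesssim m^{-\gamma}$. Conversely, $m^{-\gamma}I:\ell_{p'}^m\to\ell_t^m\subset L_{q'}$ is a contraction bounded below by $m^{-\gamma}$.

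For the remaining cases, let $1\le k\le m$ be real. Let $\xi_i\in\{0,1\}$ be independent variables of mean $k/m$, independent of the signs. The Paley–Zygmund inequality gives $\mathbb P(\sum\xi_i\ge k/2)\ge1/8$, so $\mathbb E\|\xi\|_{p'}\gtrsim k^{1/p'}$. Take expectations in $c\|\xi\|_{p'}\le\|S\xi\|$, subtract the mean of $S\xi$, and symmetrize. This gives

$$c\lesssim(k/m)^{1/p}+k^{-1/p'}\,\mathbb E\Big\|\sum\epsilon_i\xi_ix_i\Big\|. \tag{3.3}$$

*Case $p>Q$.* Since $L_{q'}$ has type $Q'$, the expectation in (3.3) is $\lesssim k^{1/Q'}$. Thus

$$c\lesssim(k/m)^{1/p}+k^{1/p-1/Q}.$$

For $k=m^{Q/p}$, both terms equal $m^{-\gamma}$.

For the reverse estimate, put $Sz:=(z,m^{-1/p}\sum z_i)\in\ell_{Q'}^{m+1}\subset L_{q'}$. Then $\|S\|\le2$. For $z\ge0$, Hölder's inequality gives

$$\|z\|_{p'}\le\|z\|_1^{1-Q/p}\|z\|_{Q'}^{Q/p}\le m^{\gamma}\|Sz\|.$$

*Case $q<p<2$.* Put $a:=1/q-1/p$ and $b:=1/p-1/2$, so that $\gamma=ab/(a+b)$. Rosenthal's inequality [21] states that independent centered variables $Y_i$ satisfy

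$$\mathbb E\Big|\sum Y_i\Big|^{q'}\lesssim\sum\mathbb E|Y_i|^{q'}+\Big(\sum\mathbb EY_i^2\Big)^{q'/2}.$$

Apply it pointwise to $Y_i=\epsilon_i\xi_ix_i(\omega)$ and integrate. Since

$$\Big\|\Big(\sum x_i^2\Big)^{1/2}\Big\|_{q'}\le\Big(\mathbb E\Big\|\sum\epsilon_ix_i\Big\|^{q'}\Big)^{1/q'}\le m^{1/p'},$$

the expectation in (3.3) is $\lesssim k^{1/q'}+(k/m)^{1/2}m^{1/p'}$. Hence $c\lesssim k^{-a}+(k/m)^b$, and $k=m^{b/(a+b)}$ gives $c\lesssim m^{-\gamma}$.

Conversely, put $Sz:=(z,m^{-b}z)\in\ell_{q'}^m\oplus_{q'}\ell_2^m\subset L_{q'}$. Then $\|S\|\le2$ and

$$\|z\|_{p'}\le\|z\|_{q'}^{b/(a+b)}\|z\|_2^{a/(a+b)}\le m^\gamma\|Sz\|.\qquad\square$$

**Corollary 10.** *Let $1\le p<\infty$ and $\Lambda\supset\Lambda_+$.*

*(i) For $X=L_q$ and $Z=\ell_p$ or $L_p$, each of (L) and (F) is nonvoid if and only if $p=q$ or $2\le p\le Q$.*

*(ii) For $X=\ell_q$ and $Z=\ell_p$, the rule (L) is nonvoid if and only if $p=q$.*

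**Proof.** In the listed cases, $Z$ is reflexive and $Z^*$ embeds into $X^*$. Lemma 5(ii) then applies for every $\Lambda$.

For the converse assertions we may take $\Lambda=\Lambda_+$. If $\gamma(p,q)>0$, Theorem 9 and (2.3) give $\kappa=\kappa_F=0$, and Theorem 7 gives $\kappa_L=0$. This proves (i).

In (ii), suppose that $\kappa_L>0$. By Theorem 7, some bounded $S:\ell_{p'}\to\ell_{q'}$ is bounded below on the positive cone. The sequence $Se_n$ is weakly null and bounded away from zero, so it has a subsequence equivalent to the unit basis of $\ell_{q'}$. Summing $n$ terms shows that $n^{1/p'-1/q'}$ stays bounded above and away from zero. Hence $p=q$. $\square$

## 4 Necessary conditions for the restricted mapping

We first explain why (R) limits every stable necessary condition. The perturbation below is the usual one in the theory of stationarity; compare [14].

**Proposition 11.** *Suppose that the elements of $\Lambda$ are nonnegative on $\Theta$ and that $\rho_R(f,\Omega,\bar x)<\eta$. Then arbitrarily near $\bar x$ there are points $y\in\Omega$, each of which is a local Pareto solution of (1.1) for some objective $f+h$ with $\mathrm{Lip}\,h\le\eta$.*

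**Proof.** Choose $y$ near $\bar x$, $z^*\in\Lambda$, and $x^*\in\widehat D^*f_\Omega(y)(z^*)$ with $\|x^*\|<\eta$. Take a unit vector $w$ with $\eta\langle z^*,w\rangle>\|x^*\|$, and put $h(u):=\eta\|u-y\|w$. By (2.1), $y$ is a strict local minimizer of $\langle z^*,f+h\rangle$ on $\Omega$. It is therefore a local Pareto solution. $\square$

Differentiation is unavailable on an arbitrary closed set, so we follow random sequences of improving steps. Telescoping a uniform convexity inequality over dyadic scales goes back to Bourgain [8]; see also [17]. The random choice of objectives is what controls the overshooting allowed by (2.2).

**Lemma 12.** *Let $X=L_q$, $Z=\ell_p^m$, $m\ge2$, and $\Lambda=\Lambda_+$. Then $\kappa_R\lesssim m^{-(p-Q)/p^2}$ for $Q<p<\infty$, and $\kappa_R\lesssim(\log m)^{-1/Q}$ for $p=1$.*

**Proof.** There is $c_q>0$ such that, for all $a,b\in L_q$,

$$\frac{\|a\|^Q+\|b\|^Q}{2}\ge\Big\|\frac{a+b}2\Big\|^Q+c_q\|a-b\|^Q; \tag{4.1}$$

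see [3]. Let $f$ be 1-Lipschitz with $\rho_R(f,\Omega,\bar x)>c>0$. Fix a choice $y(x,v)$ of the point in (2.2).

Let $k\ge1$ and $N=2^k$. Repeated halving divides $\{1,\dots,N\}$ into dyadic blocks of generations $0,\dots,k$. Give each block $I$ of positive generation an independent uniform label $i_I\in\{1,\dots,m\}$. Define vectors $v_n\ge0$ and numbers $M,\beta$ as follows.

- If $p>Q$, let $v_n$ be the indicator of the set $\{i_I\mid I\ni n\}$. Put $M=k^{1/p}$ and $\beta=m^{-1/p}$.
- If $p=1$, let $v_n$ be the unit vector with index $i_{\{n\}}$. Put $M=1$ and $\beta=N/m$.

In both cases $\|v_n\|\le M$. For sufficiently small $\tau>0$, we may define $x_0=\bar x$ and $x_n=y(x_{n-1},\tau v_n)$ for $n\le N$. For a block $I=\{n+1,\dots,n+|I|\}$, put

$$u_I:=\frac{x_{n+|I|}-x_n}{\tau|I|},\qquad d_I:=\frac{f(x_n)-f(x_{n+|I|})}{\tau|I|}.$$

Then $\|d_I\|\le\|u_I\|\le M/c$ and $d_I\ge|I|^{-1}\sum_{j\in I}v_j$.

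Let $I^-$ and $I$ be the left and right halves of a block. Resample the labels of all blocks contained in $I$, including $I$ itself, and mark the resulting quantities by primes. This leaves $u_{I^-}$ and the starting point of $I$ unchanged. In particular,

$$\|u_I-u_I'\|\ge\|d_I-d_I'\|.$$

Define a functional $\zeta$ of norm one from the original labels. If $p>Q$, it is the coordinate functional with index $i_I$. If $p=1$, it is the indicator of $\{i_{\{j\}}\mid j\in I\}$. Then $\langle\zeta,d_I\rangle\ge1$ and $\|\mathbb E\zeta\|_{p'}\le\beta$. Moreover, $\zeta$ is independent of $d_I'$. Consequently,

$$\mathbb E\|u_I-u_I'\|\ge1-\beta M/c.$$

Suppose that $c\ge2\beta M$. The pairs $(u_{I^-},u_I)$ and $(u_{I^-},u_I')$ have the same law, so $\mathbb E\|u_I-u_{I^-}\|\ge1/4$. Let $E_j$ be the average of $\mathbb E\|u_J\|^Q$ over the blocks $J$ of generation $j$. By (4.1), $E_{j+1}\ge E_j+4^{-Q}c_q$. Hence $(M/c)^Q\ge4^{-Q}c_qk$.

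Whether or not $c\ge2\beta M$, we have shown that

$$c\lesssim M\max\{\beta,k^{-1/Q}\}.$$

Take $k=\lceil m^{Q/p}\rceil$ if $p>Q$, and $k=\lceil\frac12\log_2m\rceil$ if $p=1$. $\square$

It remains to construct feasible sets on which (R) fails. Fix $1<p<2$. As in [13], we start from a tree that records all successive displacements.

Let $V$ be a countable dense set of step functions in the unit ball of $L_p$. Let $\mathcal T$ consist of the empty sequence and all finite sequences

$$t=((r_1,v_1),\dots,(r_n,v_n)),\qquad v_i\in V,\quad r_i\in\mathbb Q,\quad r_1\ge\dots\ge r_n>0.$$

Write $s\preceq t$ if $s$ is an initial segment of $t$, and let $t^-$ be the predecessor of $t$. Put

$$r(t):=r_n,\qquad |t|:=\sum r_i,\qquad g(t):=\sum r_iv_i.$$

We call the passage from $t^-$ to $t$ *step $t$*, and $r(t)$ its *duration*.

**Lemma 13.** *There are a separable Hilbert space $H_0$, a constant $C>0$ and a mapping $\psi:\mathcal T\to H_0$ with $\psi(\emptyset)=0$ such that, for all $s,t$,*

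$$\|g(s)-g(t)\|_p+\big||s|-|t|\big|\le\|\psi(s)-\psi(t)\|, \tag{4.2}$$

$$\sum_{\emptyset\prec u\preceq t}\|\psi(u)-\psi(u^-)\|\le C|t|. \tag{4.3}$$

**Proof.** For a finitely supported real sequence $a=(a_j)_{j\in\mathbb Z}$, put

$$Ua:=\sum a_j,\qquad |a|_*^2:=\sum2^{j(p-2)}a_j^2,\qquad \pi(a):=\sum2^{j(p-1)}|a_j|.$$

Let $w(a):=2^j$, where $j$ is the largest index with $a_j\ne0$, and let $w(0):=0$. The Cauchy–Schwarz inequality gives

$$|Ua|\le A|a|_*w(a)^{1-p/2},\qquad A:=(1-2^{p-2})^{-1/2}.$$

A *state* is a step function $y$ on $[0,1]$ whose values are such sequences. Define

$$\|y\|_*^2:=\int|y|_*^2,\qquad W(y):=\int w(y)^p,\qquad \Pi(y):=\int\pi(y).$$

If $W(y),W(y')\le1$, then $W(y-y')\le2$, and Hölder's inequality gives

$$\|Uy-Uy'\|_p\le2A\|y-y'\|_*. \tag{4.4}$$

We use the following flow on sequences. While $j$ is the largest nonzero index, let

$$\dot a_j=-2^j\operatorname{sgn}a_j,\qquad \dot a_{j-1}=2^j\operatorname{sgn}a_j.$$

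All other entries stay fixed, and the zero sequence does not move. After finitely many changes of $j$, at most one nonzero entry remains. From then on, the times between changes double. Thus the flow is defined for all times, preserves $Ua$, and makes $w(a)$ decrease to zero as a right-continuous step function of time. Almost everywhere in time,

$$|\dot a|_*^2\le3w(a)^p,\qquad \dot\pi\le-(1-2^{1-p})w(a)^p.$$

Apply this flow pointwise to a state, and stop at the first time when $W\le1$. Before stopping, the speed is at most $\sqrt{3W}\le2W$. The distance travelled is therefore at most $2/(1-2^{1-p})$ times the decrease of $\Pi$.

Now put $y(\emptyset)=0$. If $t$ ends with $(r,v)$, obtain $y(t)$ from $y(t^-)$ in two stages. First, wherever $v(\omega)\ne0$, add $rv(\omega)$ to the entry with index $j$ determined by $2^{j-1}<|v(\omega)|\le2^j$. Then apply the stopped flow. This ensures that $Uy(t)=g(t)$ and $W(y(t))\le1$.

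The first stage moves the state by at most $r(\int|v|^p)^{1/2}\le r$ and increases $\Pi$ by at most $2r$. Since $\Pi\ge0$, the total distance travelled up to $t$ is at most

$$\Big(1+\frac4{1-2^{1-p}}\Big)|t|.$$

Let $H_0$ be the Hilbert sum of $\mathbb R$ and the completion of the space of states. By (4.4), $\psi(t):=\sqrt2\,(|t|,2Ay(t))$ has the required properties. $\square$

Estimate (4.3) controls the total length of a path, but we need to control each step. The next lemma spreads a long move over later steps while a new copy of $\psi$ follows the current position. The idea is borrowed from the conversion of amortized bounds into worst-case bounds for data structures [19].

**Lemma 14.** *Put $K=4C$. There are a separable Hilbert space $H$ and a mapping $\phi:\mathcal T\to H$ such that*

$$\|\phi(t)-\phi(t^-)\|\le(2K+3)r(t),\qquad \|g(s)-g(t)\|_p\le(4K+6)\|\phi(s)-\phi(t)\|. \tag{4.5}$$

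**Proof.** For $\sigma\preceq t$, let $\psi_\sigma(t)$ be the value of $\psi$ on the part of $t$ that follows $\sigma$. Then $\psi_\sigma$ satisfies (4.2), and its length between $\sigma$ and $t$ is at most $C(|t|-|\sigma|)$.

*Construction.* Along each branch we maintain a stack $\Sigma(t)$ of initial segments of $t$, with the longest on top. We also maintain a point $b_\sigma(t)\in H_0$ and a counter $R_\sigma(t)\ge0$ for each $\sigma\in\mathcal T$. Initially the stack is $\{\emptyset\}$, and all points and counters are zero.

To *move* $\sigma$ at step $t$ means to move $b_\sigma$ straight toward $\psi_\sigma(t)$ by the distance $Kr(t)$, stopping earlier if the target is reached. The move *succeeds* if the target is reached.

Let $\tau$ be the top of $\Sigma(t^-)$. Step $t$ consists of the following operations.

1. Add $r(t)$ to $R_\tau$. We say that the step is *credited* to $\tau$.
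2. If there is an element directly below $\tau$, move it. If this move succeeds, remove $\tau$ from the stack and end the step.
3. If the step has not ended, move $\tau$. If this move fails, put $t$ on top of the stack and set $R_t=r(t)$.

Nothing else changes. By induction, the top element $\tau$ of $\Sigma(t)$ always satisfies $b_\tau(t)=\psi_\tau(t)$. A removed element never returns, and its coordinates remain frozen. Also, $R_\sigma(t)=0$ unless $\sigma\preceq t$. Define

$$\phi(t):=\big(|t|,(b_\sigma(t),R_\sigma(t))_{\sigma\in\mathcal T}\big)\in H:=\mathbb R\oplus_2\ell_2(\mathcal T;H_0\oplus_2\mathbb R).$$

Each step changes at most two points and three scalars. This proves the first inequality in (4.5).

*The counters.* We claim that, whenever $\sigma\in\Sigma(t^-)$,

$$R_\sigma(t)-R_\sigma(\sigma)\ge\tfrac12(|t|-|\sigma|). \tag{4.6}$$

Use induction on the number of steps from $\sigma$ to $t$. The steps in $(\sigma,t]$ not credited to $\sigma$ form disjoint intervals $(\sigma',t']$. At the start of each step in such an interval, $\sigma'$ lies directly above $\sigma$. Let $B$ be the total duration of these intervals.

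By induction, at least half the duration of $(\sigma',t']$ is credited to $\sigma'$. At each such credited step, except possibly $t'$, the element $\sigma$ makes a failed move. It also makes a failed move at step $\sigma'$, and $r(\sigma')\ge r(t')$. Failed moves have full length, so $b_\sigma$ travels at least $KB/2$.

On the other hand, the gap between $b_\sigma$ and its target starts at zero. Each move reduces the gap by the length of that move, and only the motion of the target can increase it. Hence $KB/2\le C(|t|-|\sigma|)$. Thus $B\le\frac12(|t|-|\sigma|)$, which proves (4.6).

*Comparison of two nodes.* Put $D:=\|\phi(s)-\phi(t)\|$, and let $a$ be the longest common initial segment of $s$ and $t$. Let $\sigma$ be the highest element of $\Sigma(a)$ that belongs to $\Sigma(s)\cup\Sigma(t)$. It exists because $\emptyset$ is never removed. We may assume that $\sigma\in\Sigma(s)$.

For $u\in\{s,t\}$, let $\hat u$ be the last node in $[\sigma,u]$ at which $\sigma$ is on top. We claim that

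$$\|b_\sigma(u)-\psi_\sigma(\hat u)\|\le2KD,\qquad\text{and}\qquad |u|-|\hat u|\le2D\ \text{ if }\sigma\in\Sigma(u). \tag{4.7}$$

This is clear if $\sigma$ is on top at $u$. If $\sigma\notin\Sigma(u)$, then $\sigma$ was removed, without being moved, at the step following $\hat u$. In that case $b_\sigma(u)=\psi_\sigma(\hat u)$.

In the remaining case, let $\sigma'$ lie directly above $\sigma$ in $\Sigma(u)$. It is the successor of $\hat u$ on this branch. We cannot have $\sigma'\preceq a$, since then $\sigma'\in\Sigma(a)$, contrary to the choice of $\sigma$. Therefore $R_{\sigma'}$ vanishes at the other of the two nodes $s,t$. By (4.6),

$$D\ge R_{\sigma'}(u)\ge r(\sigma')+\tfrac12(|u|-|\sigma'|)\ge\tfrac12(|u|-|\hat u|).$$

Since $b_\sigma$ has travelled at most $K(|u|-|\hat u|)$ after $\hat u$, (4.7) follows.

Combining (4.7) with (4.2) gives

$$\|g(\hat s)-g(\hat t)\|_p+\big||\hat s|-|\hat t|\big|\le(4K+1)D.$$

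Moreover, $|s|-|\hat s|\le2D$ and $\big||s|-|t|\big|\le D$, so $|t|-|\hat t|\le3D+\big||\hat s|-|\hat t|\big|$. Finally, $\|g(u)-g(\hat u)\|_p\le|u|-|\hat u|$. Adding these estimates proves the second inequality in (4.5). $\square$

**Theorem 15.** *Let $X=L_q$.*

*(i) For $Z=\ell_p^m$, $1<p<\infty$, and $\Lambda=\Lambda_+$,*

$$\kappa_R\asymp m^{-\max\{p-Q,0\}/p^2}.$$

*(ii) For $Z=\ell_p$ or $L_p$, $1\le p<\infty$, and any $\Lambda\supset\Lambda_+$, the rule (R) is nonvoid if and only if $1<p\le Q$.*

**Proof.** We first show that $\kappa_R>0$ for $Z=L_p$, $1<p<2$, when $\Lambda$ is the whole unit sphere.

Identify $H$ isomorphically with a complemented subspace of $L_q$, and put $\Omega:=\mathrm{cl}\,\phi(\mathcal T)$. By (4.5), $\phi(t)\mapsto g(t)$ is a well-defined Lipschitz mapping. Ball's theorem [2] states that every Lipschitz mapping from a subset of a Hilbert space into $L_p$, $1<p\le2$, has a Lipschitz extension to the whole space. Composing such an extension with the projection onto $H$ gives a Lipschitz mapping $f:L_q\to L_p$ with $f\circ\phi=g$.

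Let $x\in\Omega$ and $\|z^*\|=1$. Choose $v\in V$ with $\langle z^*,v\rangle<-1/2$. For a small rational $r>0$, take $t\in\mathcal T$ with $\|\phi(t)-x\|\le r^2$. Append $n$ copies of $(r/n,v)$ to $t$, with $n$ large enough for the result to belong to $\mathcal T$. Its image $y_r\in\Omega$ satisfies

$$\|y_r-x\|\le C_1r+r^2,\qquad f(y_r)=f(x)+rv+O(r^2),$$

where $C_1$ depends only on $p$ and $q$. For $x^*\in\widehat D^*f_\Omega(x)(z^*)$, formula (2.1) gives

$$\langle x^*,y_r-x\rangle\le-r/2+o(r).$$

Hence $\|x^*\|\ge1/(2C_1)$. Dividing $f$ by its Lipschitz constant proves $\kappa_R>0$.

By Lemma 5(iii), the same lower bound holds for $\ell_p$ and, uniformly in $m$, for $\ell_p^m$. It also holds for every smaller multiplier set. For $2\le p\le Q$, the dual of $Z$ embeds isometrically into $L_{q'}$, so $\kappa_R\ge\kappa=1$. Together with Lemma 5(i), this proves both assertions for $1<p\le Q$.

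For $p>Q$, assertion (i) follows from Lemma 12, Lemma 5(ii) and Theorem 9. Finally, if $p>Q$ or $p=1$, let $m\to\infty$ in Lemma 12 and use (2.3). This gives $\kappa_R=0$ in (ii). $\square$

**Corollary 16.** *Let $X=L_q$ and $Z=\ell_p$ or $L_p$, where $p=1$ or $Q<p<\infty$. Let $\Theta$ be any ordering set contained in the natural cone. For every Lipschitz problem (1.1) and every $\bar x\in\Omega$, there are objectives $f_k$ and points $y_k\to\bar x$ such that $\mathrm{Lip}(f_k-f)\to0$ and $y_k$ is a local Pareto solution for $f_k$ on $\Omega$.*

*Consequently, every necessary condition for local Pareto optimality that is preserved under such limits holds at every feasible point.*

**Proof.** Apply Theorem 15(ii) and Proposition 11 with $\Lambda=\Lambda_+$. $\square$

In reflexive sequence spaces, the classification extends to all closed convex cones.

**Corollary 17.** *Let $X=L_q$ and $Z=\ell_p$, $1<p<\infty$. Let $\Theta\ne Z$ be a closed convex cone and let $\Lambda=\Lambda_\Theta$. If $\Theta+E=Z$ for some finite-dimensional subspace $E$, then all three rules are nonvoid. Otherwise, each rule is void exactly when it is void for the natural cone.*

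**Proof.** In the first case, apply (3.1) and Lemma 5(ii) to an operator from $X$ onto $E$.

In the second case, apply (3.1) to the inclusion of $\mathrm{span}\{e_1,\dots,e_n\}$ in $Z$ for each $n$. This gives a weakly null sequence $z_n^*\in\Lambda_\Theta$. After passing to a subsequence, we may assume that it is equivalent to the unit basis of $\ell_{p'}$. Then $Pz:=(\langle z_n^*,z\rangle)_n$ is bounded on $\ell_p$, and $P^*\Lambda_+\subset[c,\infty)\Lambda_\Theta$ for some $c>0$. By Lemma 5(iii) and Theorem 7, every rule that is void for the natural cone is void for $\Theta$.

The converse holds because our examples in the nonvoid cases work for the whole unit sphere. $\square$

We have not determined the exact order of $\kappa_R$ for $\ell_1^m$, where Lemma 12 gives only an upper bound. We also do not know whether the linear criterion for (F) extends from $L_q$ to every reflexive decision space.
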